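\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\bar\lambda}

\begin{document}
\title{Recovering from Viral Misinformation:\\ A Second Virality Threshold for Large Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can a rational society recover once false stories have gone viral? We study the model of Dasaratha and He, where agents who do not know their positions endorse signals from popularity-weighted samples. We consider all symmetric equilibria as first the population and then the sample size grow. Misleading steady states appear at a critical weight on popularity, but recovery is governed by a second threshold at exactly twice that weight. Below it, errors are exponentially rare in the sample size, whatever the initial pool of signals. Above it, a large false initial pool (with the same average popularity as later signals) leaves agents no better off than their private signals alone. For large or bounded pools that are entirely false with non-vanishing probability, we find the exact error exponent away from the second threshold. It peaks at the critical weight and jumps to zero at twice that weight. For these pools, between the thresholds, equilibrium puts society at a tipping point: a false consensus can last for a positive fraction of the horizon and then collapse. Telling agents their positions makes errors exponentially rare at every weight.
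\end{abstract}

\section{Introduction}

False stories sometimes take an early lead on social media, and a platform that promotes popular content then keeps them in view. The harm depends on whether such episodes end. New information keeps arriving, and sophisticated users know that popularity can mislead. When is this enough for society to correct itself?

\citet{DH} provide an equilibrium framework for the question. Each agent sees a private signal and a sample of $K$ earlier signals, and endorses the sampled signals she thinks are true. A \emph{virality weight} $\lambda$ determines how strongly sampling favors endorsed signals. Their main theorem identifies a critical weight at and above which every limit equilibrium has a misleading steady state. The theorem does not say how many agents are misled. Above the critical weight, Dasaratha and He regard a full description of equilibrium as likely intractable, and they use simulations with $K\le10$. This leaves open whether more information cures the problem and which weight is best.

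We answer these questions for large samples. Our results concern symmetric equilibria, hold for all of them, and let the population grow before the sample size does.

The main result is that recovery is governed by a second threshold. Let $\lb$ be the large-sample limit of the critical weight. If $\lambda<2\lb$, the fraction of incorrect endorsements is exponentially small in $K$, whatever signals the society starts with. If $\lambda>2\lb$, a large initial pool of false signals, with the same average popularity as later signals, destroys the entire value of social learning. Agents then do no better than they would with no sample. They know how the pool was generated, and the pool is negligible relative to the population.

The factor of two has a simple explanation. Let $q$ be the precision of a private signal. Even if every endorsement is wrong, new signals keep the accuracy of samples at some floor $a$, which falls linearly from $q$ as $\lambda$ rises. A false consensus can sustain itself when $a<1/2$. To recover from it, society must cross the accuracies between $a$ and $1-a$. In this band, an agent who does not know her position confuses the early part of a recovery in one state with the late part of a recovery in the other. She can do no better than follow her private signal, and private signals push accuracy only as far as $q$. So society gets across when $q>1-a$, that is, when $a>1-q$. The floor must fall twice as far from $q$ to reach $1-q$ as to reach $1/2$.

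Two further theorems describe equilibrium when the initial pool is either bounded or large in the sense above, and is entirely false with non-vanishing probability. The first gives the exact exponential rate at which errors vanish, for every $\lambda\ne2\lb$. The second shows that for $\lb<\lambda<2\lb$, agents are just skeptical enough to put society at a tipping point. The equilibrium strategy of a large finite society has no misleading steady state. Such a state appears only in the limit, as a tangency. In the finite society a false consensus is a bubble, whose duration is proportional to the population.

We draw two consequences for platforms. For these initial pools, the error exponent is maximized at the critical weight. And the failure above $2\lb$ has a content-neutral remedy. If agents are told how many others came before them, errors are exponentially rare at every weight.

The proofs cannot rely on steady states, because in equilibrium a positive fraction of agents may arrive while society is still moving. We work instead with the distribution of accuracy faced by a randomly placed agent. An accounting identity links this distribution to behavior, and a few deviations then constrain it enough to locate the threshold. We never need to solve for an equilibrium strategy.

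\subsection{Related Literature}

The model, the critical weight, and the role of touchpoints are due to \citet{DH}. We claim no novelty for the first threshold $\lb$. As we recall it, an earlier version of their paper obtained its limit $1-1/(2q)$ when the number of endorsements also grows. Our contributions are the second threshold, the error exponent, and the description of equilibrium between the thresholds.

In the literature following \citet{Ban} and \citet{BHW}, the usual tool for models with sampling is an improvement principle, which compares equilibrium play with imitation \citep{BF,ADLO}. \citet{MR} show that learning is robust to position uncertainty when sampling satisfies a stationarity condition. Here sampling reaches back over the whole history, and position uncertainty can make the difference between nearly perfect learning and none. Our result for known positions is an improvement argument. Its deviation, a rescaled and truncated sample frequency, resembles the corrected imitation of \citet{Zhao}.

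Newly posted signals act much like the revealers of \citet{PRSS}, whose agents observe the full ordered history. \citet{LPV} find that large samples can fail to help when the state changes over time, whereas our state is fixed. \citet{CM} study agents who choose between private information and a majority heuristic, and argue that incentives drive society into a region where good and bad outcomes coexist. Equilibria that sit at a critical point arise, through different mechanisms, in the network models of \citet{EGL} and \citet{Das}.

On the mathematical side, accuracy follows an urn process like those of \citet{HLS}. The fact that such a process can stay on one side of a tangency forever is due to \citet{Pem}. We need a quantitative version that is uniform over strategies and also covers near-tangencies.

\section{Model}

The state $\omega\in\{-1,1\}$ is uniformly distributed. There are $n$ agents, who act in a uniformly random order and do not observe their positions. Each has a conditionally independent binary signal, which is \emph{correct} (equal to $\omega$) with probability $q\in(1/2,1)$.

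Society keeps a pool of signals, each with a popularity score. An agent sees the realizations of $K$ independent draws from the pool. Each draw is proportional to scores with probability $\lambda\in(0,1]$ and is uniform otherwise. She endorses $C$ of the $K$ draws, and each endorsement adds one to the score of that signal. Her own signal then joins the pool with score one. Her payoff is the fraction of her endorsements that are correct.

The pool starts with $n_0\ge1$ \emph{seeds}, whose scores are bounded and at least one. The joint distribution of their scores and correctness is the same in both states. It may depend on $K$ but not on $n$. Given $\omega$, seeds are independent of private signals. All of this is common knowledge.

\begin{defn}
A \emph{false start} is the event that all seeds are incorrect. The seed pool is \emph{bounded} if its total score is at most a constant independent of $K$. It is \emph{large} if $n_0\ge K^4$ and its total score is $(C+1)n_0$. The seeds \emph{permit false starts} if the pool is bounded or large, and the probability of a false start is bounded away from zero as $K$ grows.
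\end{defn}

\subsection{Discussion and Interpretation}

A bounded pool describes a discussion that begins with a few stories, which we hold fixed as feeds get longer. A large pool has the total score that $n_0$ earlier agents would have created. It can represent a widely copied initial report or a campaign of fake accounts. Its size does not grow with the population.

Dasaratha and He assume i.i.d.\ seeds and $n_0\ge K$. Since sampling is with replacement, the model is well defined without these restrictions, and dropping them is our only change. Our upper bounds on errors hold for all seeds. Lower bounds need some condition, because many accurate seeds would reveal the state by themselves. A large pool of surely false seeds, each with score $C+1$, satisfies both their assumptions and ours.

\subsection{Strategies, Drift, and Equilibrium Sequences}

A strategy gives a distribution $\sigma(s,k)$ over the feasible numbers of positive signals to endorse, where $s$ is the private signal and $k$ is the number of positive draws. It is \emph{state-symmetric} if it is unchanged by swapping the labels of the states. A \emph{symmetric equilibrium} is a Bayesian Nash equilibrium in which everyone uses the same state-symmetric strategy. One exists for every $n$ by Kakutani's theorem, as in \citet[Proposition 1]{DH}. By symmetry we condition on $\omega=1$.

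After $t$ agents, let $x(t)$ be the share of total score held by correct signals and let $z(t)$ be the share of signals that are correct. A draw is correct with probability $r(t)=\lambda x(t)+(1-\lambda)z(t)$, the \emph{sampling accuracy}. Define
\[
\theta=\frac{\lambda C}{C+1},\qquad a=(1-\theta)q,\qquad b=(1-\theta)(1-q).
\]
Up to the vanishing influence of seeds, $r(t)$ is the running average of
\[
Y_t=\theta\alpha_t+(1-\theta)B_t,
\]
where $\alpha_t$ is the fraction of agent $t$'s endorsements that are correct and $B_t$ indicates that her signal is correct. So long-run accuracy lies between the floor $a$ and the ceiling $a+\theta=1-b$.

Write $P_k(r)=\binom Kk r^k(1-r)^{K-k}$, and let
\[
A^s_\sigma(r)=\frac1C\sum_{k=0}^KP_k(r)\,\E[\sigma(s,k)],\qquad A_\sigma=qA^1_\sigma+(1-q)A^{-1}_\sigma .
\]
Thus $A_\sigma(r)$ is the expected payoff of $\sigma$ at accuracy $r$. The \emph{drift} of $\sigma$ is
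\begin{equation}\label{eq:h}
h_\sigma(r)=a+\theta A_\sigma(r)-r=q-r+\theta\,(A_\sigma(r)-q).
\end{equation}
Zeros of the drift correspond to fixed points of Dasaratha and He's inflow accuracy function, and every steady state is such a zero. A zero is \emph{misleading} if $r\le1/2$. It is a \emph{touchpoint} if the drift has the same sign on both sides.

\begin{defn}
Fix $K$ and take symmetric equilibria $\sigma_j$ of societies with $n_j\to\infty$ agents. Let $\mu_j$ be the law of $r(t)$ for $t$ uniform on $\{0,\dots,n_j-1\}$, and let $\nu_j$ be the law of $r(n_j)$. This is an \emph{equilibrium sequence} if $(\sigma_j,\mu_j,\nu_j)$ converges to some $(\sigma,\mu,\nu)$, the measures converging weakly. We call $\sigma$ its \emph{limit equilibrium} and $\eps=1-\int A_\sigma\,d\mu$ its \emph{error rate}.
\end{defn}

By compactness, every sequence of symmetric equilibria with $n_j\to\infty$ has such a subsequence. The error rate is the limit of the expected fraction of incorrect endorsements in the finite societies.

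We hold $q$, $C$ and $\lambda$ fixed. Unless we say otherwise, asymptotic notation refers to $K\to\infty$ and is uniform over equilibrium sequences.

\section{Recovery and Equilibrium Error Rates}

Define
\[
\lb=\frac{C+1}{C}\Bigl(1-\frac1{2q}\Bigr).
\]
Then $\lambda>\lb$ is equivalent to $a<1/2$, and $\lambda>2\lb$ is equivalent to $a<1-q$. Both thresholds are below one when $q<(C+1)/(C+2)$.

When $\lb<1$, it is the limit of the critical virality weight, which is the smallest weight at which following the sample majority has a misleading zero. Indeed, if $a>1/2$ then no strategy has a misleading zero. If $a<r<1/2$, the drift of the majority rule at $r$ tends to $a-r<0$.

\subsection{The Recovery Threshold}

Let $D(y\|r)=y\log\frac yr+(1-y)\log\frac{1-y}{1-r}$.

\begin{thm}\label{thm:main}
\emph{(a)} If $\lambda<2\lb$, then uniformly over all seeds,
\[
\eps\le\exp\bigl(-K\,[\,D(\min\{a,1/2\}\,\|\,b)-o(1)\,]\bigr).
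\]
\emph{(b)} If $\lambda>2\lb$, the seed pool is large, and a false start has probability $m$, then $\eps\ge m\,(1-q-o(1))$. If $m=1$, then $\eps\to1-q$.
\end{thm}

Part (a) includes weights above $\lb$, where misleading steady states exist. With large samples they have almost no effect on welfare, even if the seeds were chosen by an adversary. In part (b), $1-q$ is the error rate of an agent who ignores her sample. The failure does not require seeds that are wrong on average. If the seeds are copies of one report of precision $q$, the error rate is at least $(1-q)^2-o(1)$.

\subsection{The Error Exponent}

The bound in part (a) is sharp, and the second threshold matters even when there are only a few seeds.

\begin{thm}\label{thm:exp}
Suppose the seeds permit false starts and $\lambda\ne2\lb$. Then $-\frac1K\log\eps\to I(\lambda)$, where
\[
I(\lambda)=\begin{cases}
D(1/2\,\|\,b)&\text{if }\lambda\le\lb,\\
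D(a\,\|\,b)&\text{if }\lb<\lambda<2\lb,\\
0&\text{if }\lambda>2\lb.
\end{cases}
\]
In the last case, $\eps\ge\exp(-O(K^{3/4}))$.
\end{thm}

In the first regime, errors come from unrepresentative samples in an accurate society. In the second, consider a sample whose minority side has share $a$. The majority could be a false consensus. It could also be correct, with an accurate society producing unusually many wrong draws, which has probability about $e^{-KD(a\|b)}$. Equilibrium makes the two explanations comparably likely. If false consensus were much more common, agents would recognize it and end it. If it were much rarer, they would trust such samples and it would never end.

For example, let $q=0.7$ and $C=3$. The exponent rises from about $0.087$ near $\lambda=0$ to $0.198$ at $\lb\approx0.38$. It then falls toward $0.101$ as $\lambda$ approaches $2\lb\approx0.76$, and it is zero beyond.

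\subsection{Tipping Points and Bubbles}

Between the thresholds, a false start is far more likely than an error. The next result explains how both can be true.

\begin{thm}\label{thm:crit}
Suppose the seeds permit false starts and $\lb<\lambda<2\lb$. Write $I=I(\lambda)$ and fix $0<\eta<\min\{I,1/2-a\}$. For large $K$, every equilibrium sequence has the following properties.
\begin{enumerate}
\item[\emph{(a)}] For all large $j$, $h_{\sigma_j}>0$ on $[0,1-b-2K^{-1/2}]$. In particular, $\sigma_j$ has no misleading zero.
\item[\emph{(b)}] The limit drift $h_\sigma$ has a zero in $[a,a+\eta]$, and all its misleading zeros are touchpoints.
\item[\emph{(c)}] For all large $j$, under $\sigma_j$,
\[
\P\bigl[r(t)\le a+\eta\text{ for all }t\le n_je^{-K(I+\eta)}\bigr]\ge\exp(-O(K^{3/4})),
\]
while $\P[r(t)\le1-b-\eta]\le\exp(-K^{3/2})$ for every $t\ge n_je^{-K(I-\eta)}$.
\end{enumerate}
\end{thm}

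Under the majority rule, a touchpoint is a knife-edge case. In equilibrium it occurs throughout an interval of weights. As the population grows, the gap between the drift and zero closes at the speed that keeps the length of a false consensus proportional to the population.

The theorem agrees with Dasaratha and He's result that limit equilibria have misleading steady states. But it shows that those steady states need not describe large finite societies. Letting $j\to\infty$ in (c), an infinite society playing $\sigma$ stays misled forever with probability at least $\exp(-O(K^{3/4}))$. This exceeds the actual error rate by an exponential factor.

\section{Consequences for Platforms}

\subsection{Choosing the Virality Weight}

\begin{cor}
Suppose the seeds permit false starts. Fix any weight $\lambda$ other than $\min\{\lb,1\}$ and $2\lb$. For large $K$, every error rate at $\min\{\lb,1\}$ is lower than every error rate at $\lambda$.
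\end{cor}

This follows from Theorem \ref{thm:exp}. The exponent $D(1/2\|b)$ rises with $\lambda$ because $b$ falls. The function $u\mapsto D(uq\|u(1-q))$ is convex, zero at $u=0$, and positive elsewhere, so $D(a\|b)$ falls with $\lambda$. The two expressions agree at $\lb$. Thus, with large samples, the extra aggregation from weights above the critical one does not pay for the false consensus it creates.

\subsection{Disclosing Positions}

A platform can display how many people have already taken part in a discussion. This requires no judgment about content.

\begin{prop}\label{prop:known}
Suppose agents observe their positions. For any $\lambda\in(0,1]$, any seeds, and any equilibria in state-symmetric strategies, the limit superior as $n\to\infty$ of the expected fraction of incorrect endorsements is at most
\[
\exp\bigl(-K\,[\,D(\min\{a,1/2\}\,\|\,b)-o(1)\,]\bigr).
\]
\end{prop}

After a sure false start from a large pool with $\lambda>2\lb$, disclosure therefore takes the error rate from about $1-q$ to nearly zero. Dasaratha and He point out that convergence is unclear when positions are known. The proposition does not require it.

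\section{Overview of Techniques}

This section is informal. Complete proofs are in the Appendix.

\subsection{Accounting}

Sampling accuracy is a running average. So the inflow $Y_t$, averaged over the periods in which accuracy is below $c$, is asymptotically at most $c$. Agents who could recognize those periods would secure an inflow of $q$ by following their signals, which is a contradiction for $c<q$. A large sample reveals accuracy only up to the reflection $r\mapsto1-r$, so agents can recognize only symmetric windows $[1-c,c]$. When $a>1-q$, some window with $c<q$ contains every feasible accuracy below $c$. This proves Theorem \ref{thm:main}(a).

\subsection{Unfinished Recoveries}

When $a<1-q$ we reverse the argument, using a window with $q<c<1-a$. If the drift is nonnegative, both kinds of signal must be endorsed throughout the window. We show that agents there earn no more than $q$, up to a negligible error. The difficulty is that strategies may oscillate on the scale $K^{-1/2}$. But society lingers where the drift is low, which is where endorsements are least accurate, so a smoothed strategy does at least as well. The accounting identity then shows that the probability of an unfinished recovery at the final date is at least proportional to the error rate.

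\subsection{Timing}

To use this, we must know when recoveries finish under an unknown strategy. We measure accuracy by the time that the deterministic flow takes to reach it. In this coordinate the noise after date $K^{9/4}$ is negligible, even near tangencies. After a false start from a large pool, the date of recovery is thus nearly deterministic. A recovery that sometimes finishes well before the final date almost always finishes, which contradicts the previous step. With a bounded pool, a change of measure shows that a nearly slowest path has probability $\exp(-O(K^{3/4}))$.

\section{Concluding Discussion}

With large samples, the existence of misleading steady states and the failure of social learning occur at different virality weights. Between them, rational skepticism ends a false consensus. Beyond the second, it cannot undo a large false start when positions are hidden.

\textbf{Scope.} The results are asymptotic in $K$, and convergence can be slow. In Dasaratha and He's example with $q=0.55$ and $C=3$, the critical weight is about $0.72$ at $K=10$, while $\lb\approx0.12$. The proofs of the three theorems use the uniform prior over positions. The seeds in their simulations, $K$ independent signals of precision $q$, are covered only by Theorem \ref{thm:main}(a) and Proposition \ref{prop:known}.

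\textbf{Open Cases.} We have not treated $\lambda=2\lb$. For bounded pools and $\lambda>2\lb$, we show that errors do not vanish exponentially, but we do not determine whether they vanish.

\appendix
\section{Proofs}

\subsection{Preliminaries}

Levels called ``fixed'' do not depend on $K$, and implied constants may depend on them. We take $K>2C$. Except in Section \ref{app:timing}, $h$ and $A$ refer to the limit equilibrium $\sigma$. Note that $b<a<q<1-b$, and that every drift satisfies $|h|<1$ and $h(r)\ge a-r$.

The share $x(t)$ is the running average of $(C\alpha_t+B_t)/(C+1)$, and $z(t)$ is the running average of $B_t$. Seeds of total score $S_0$ count as $S_0/(C+1)$ earlier periods in the first average and as $n_0$ earlier periods in the second. So if $N$ bounds $S_0$, then $|r(t+1)-r(t)|\le1/(t+1)$ and
\begin{align}
&\Bigl|r(t)-\frac1t\sum_{i\le t}Y_i\Bigr|\le\frac Nt,\label{eq:avg}\\
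&r(t+1)-r(t)=\frac{Y_{t+1}-r(t)}{t+1}+e_t,\qquad|e_t|\le\frac N{(t+1)^2}.\label{eq:rec}
\end{align}
Given the history, the mean of $Y_{t+1}-r(t)$ is the drift at $r(t)$ of the strategy in use.

Let $F_r(y)=\sum_{k\le yK}P_k(r)$. We use the standard bounds
\[
F_r(y)\le e^{-KD(y\|r)}\le e^{-2K(r-y)^2}\quad(y\le r),\qquad P_k(r)\ge\frac{e^{-KD(k/K\|r)}}{K+1}.
\]
We also use the Azuma--Hoeffding inequality: a martingale with increments bounded by constants $d_t$ ever moves a distance $u$ from its start with probability at most $2\exp(-u^2/(2\sum d_t^2))$ \citep{Hoe}.

For every strategy, $|A'|\le K$ on $[0,1]$. On any fixed compact subset of $(0,1)$,
\begin{equation}\label{eq:der}
|A'|=O(\sqrt K),\qquad|A''|=O(K).
\end{equation}
The latter bounds follow from $P_k'(r)=P_k(r)(k-Kr)/(r(1-r))$, its derivative, and the binomial variance.

\begin{lem}\label{lem:acc}
\emph{(a)} The measures $\mu$ and $\nu$ are supported on $[a,1-b]$. For each $d>0$, both give mass at most $\eps/d$ to $[0,1-b-d]$.

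\emph{(b)} For every Lipschitz $w$, with $f(r)=\int_r^1w$,
\begin{equation}\label{eq:acc}
\int(f-wh)\,d\mu=\int f\,d\nu.
\end{equation}
Equivalently, $h(r)\mu(dr)=J(r)\,dr$, where $J(r)=\mu[0,r]-\nu[0,r]$.
\end{lem}

\begin{proof}
Here $K$ is fixed and $j\to\infty$.

(a) The support claim follows from \eqref{eq:avg} and the law of large numbers for $\bar B_t=t^{-1}\sum_{i\le t}B_i$. Also $\int(1-b-r)\,d\nu=\theta\eps$ by \eqref{eq:avg}, so Markov's inequality gives the bound for $\nu$.

Let $W=\sum_{i\le n_j}(1-\alpha_i)$, so that $\E W/n_j\to\eps$. By \eqref{eq:avg},
\[
1-b-r(t)\le W/t+|\bar B_t-q|+N/t.
\]
Take $0<d''<d'<d$. If $r(t)<1-b-d'$, then either $t\le W/d''$ or $|\bar B_t-q|+N/t>d'-d''$. The second event has probability tending to zero in $t$. Hence
\[
\mu[0,1-b-d]\le\liminf_j\mu_j[0,1-b-d')\le\eps/d''.
\]
Now let $d''\uparrow d$.

(b) By \eqref{eq:rec} and Taylor's theorem,
\[
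(t+1)f(r(t+1))-tf(r(t))=f(r(t))-w(r(t))\,(Y_{t+1}-r(t))+O(1/(t+1)).
\]
Take expectations, sum over $t<n_j$, divide by $n_j$, and let $j\to\infty$. This gives \eqref{eq:acc}. By Fubini's theorem, \eqref{eq:acc} says that $\int wh\,d\mu=\int wJ\,dr$ for every Lipschitz $w$.
\end{proof}

In the limit, an agent sees $k$ positive draws with probability $p_+(k)=\int P_k(r)\,d\mu$ in state $1$ and $p_-(k)=\int P_k(1-r)\,d\mu$ in state $-1$. These are positive, and by continuity $\sigma$ is a best response to them. In particular, $\int A_{\sigma'}\,d\mu\le\int A\,d\mu$ for every state-symmetric $\sigma'$.

Call a strategy \emph{monotone} if $A^1\ge A^{-1}$. For large $j$, each $k$ has positive probability in both states, so the posterior is strictly increasing in the private signal. Hence $\sigma_j$ is monotone for large $j$, and so is $\sigma$.

Let $Z=(1-b-1/K,\,1-b]$ and $\Gamma(y)=e^{-KD(y\|1-b)}$. Note that $\Gamma(1-y)=e^{-KD(y\|b)}$. By Lemma \ref{lem:acc}, $\mu(Z^c)\le K\eps$. For $r\in Z$, the ratios $P_k(r)/P_k(1-b)$ and $P_k(1-r)/P_k(b)$ are bounded above and away from zero, uniformly in $k$ and large $K$. So for fixed $y<y'<1-b$ and all $r\in[y',1-b]$,
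\begin{equation}\label{eq:tail}
F_r(y)\le e^{-2K(y'-y)^2}\mathbf 1\{r\notin Z\}+O(\Gamma(y)).
\end{equation}
The $\mu$-integral of the right side is $o(\eps)+O(\Gamma(y))$.

For $1/2<c_0<c_1<1-b$, the \emph{window} with levels $(c_0,c_1)$ is the function $w$ that equals one on $[1-c_0,c_0]$, equals zero outside $(1-c_1,c_1)$, and is linear on the two remaining intervals.

\begin{lem}\label{lem:dev}
Fix $1/2<c_0<c_1<1-b$, and let $w$ be the window with these levels.

\emph{(a)} $\eps\le\mu[0,c_0]+o(\eps)+O(\Gamma(1/2))$.

\emph{(b)} Uniformly over state-symmetric $\sigma'$, $\int w\,(A_{\sigma'}-A)\,d\mu\le o(\eps)+O(\Gamma(c_1))$.
\end{lem}

\begin{proof}
(a) The majority rule makes no error when $k>K/2$. So optimality gives $\eps\le\int F_r(1/2)\,d\mu$. Apply \eqref{eq:tail} for $r>c_0$.

(b) Consider playing $\sigma'$ with probability $w(k/K)$ and $\sigma$ otherwise. This deviation is state-symmetric, and its expected gain is at most zero. At accuracy $r$, its gain differs from $w(r)(A_{\sigma'}(r)-A(r))$ by at most $\sum_kP_k(r)|w(k/K)-w(r)|$.

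Fix $c_2\in(c_1,1-b)$. For $r\le c_2$ this sum is $O(K^{-1/2})$, and $\mu[0,c_2]=O(\eps)$. For $r>c_2$ it is at most $F_r(c_1)$, and \eqref{eq:tail} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Since $a>1-q$, we can fix $\max\{1-a,1/2\}<c_0<c_1<q$. Let $w$ be the window with these levels. As $1-c_0<a$, it is nonincreasing on $[a,1]$. So $f(r)=\int_r^1w$ satisfies $0\le f(r)\le(c_1-r)w(r)$ on the support of $\mu$. By \eqref{eq:acc} and \eqref{eq:h},
\[
0\le\int w\,(c_1-r-h)\,d\mu=(c_1-q)\int w\,d\mu+\theta\int w\,(q-A)\,d\mu.
\]
Let $\sigma'$ endorse as many draws matching the private signal as possible. Then $A_{\sigma'}\ge q-o(1)$ on $[a,1-b]$. Lemma \ref{lem:dev}(b) gives
\[
(q-c_1-o(1))\int w\,d\mu\le o(\eps)+O(\Gamma(c_1)).
\]
We have $\mu[0,c_0]\le\int w\,d\mu$ and $\Gamma(1/2)\le\Gamma(c_1)$, so Lemma \ref{lem:dev}(a) yields $\eps=O(\Gamma(c_1))$. No constant depends on the seeds. Finally, $c_1$ can be taken arbitrarily close to $1-\min\{a,1/2\}$.
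\end{proof}

\subsection{Consequences of Nonnegative Drift}

\begin{lem}\label{lem:trust}
Fix $a<y<1/2$. For large $K$, if $h\ge0$ on $[0,1/2]$ and $K\eps\le1/2$, then
\begin{equation}\label{eq:trust}
\int_{Z^c}F_r(y)\,d\mu\ge Ke^{-KD(y\|b)}.
\end{equation}
Consequently, for large $K$, $h\ge0$ on $[0,1/2]$ implies $\eps\ge e^{-KD(y\|b)}$.
\end{lem}

\begin{proof}
Suppose \eqref{eq:trust} fails. Fix $a<y_0<y_1<y$ and let $k_1=\lfloor Ky_1\rfloor$. We have $D(y_1\|b)<D(y\|b)$ and $P_{k_1}(1-b)/P_{k_1}(b)=(b/(1-b))^{K-2k_1}$. Therefore
\[
p_+(k_1)\le Ke^{-KD(y\|b)}+O(P_{k_1}(1-b))=o(P_{k_1}(b)).
\]
Since $\mu$ is supported above $b$, the ratio $p_+(k)/P_k(b)$ increases in $k$. Since $\mu(Z)\ge1/2$, the ratio $p_-(k)/P_k(b)$ is bounded away from zero. So $p_+(k)/p_-(k)=o(1)$ uniformly over $k\le k_1$.

At these samples $\sigma$ endorses only negative signals, whatever the private signal. Then $A(y_0)=o(1)$ and $h(y_0)=a-y_0+o(1)<0$, a contradiction.

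The last claim holds because the left side of \eqref{eq:trust} is at most $K\eps$. It is immediate if $K\eps>1/2$.
\end{proof}

\begin{lem}\label{lem:unfinished}
Suppose $a<1-q$ and fix $q<c<1-a$. There is $\kappa>0$ such that for large $K$, if $h\ge0$ on $[0,c]$, then $\nu[0,c]\ge\kappa\eps\ge\kappa\Gamma(1/2)$.
\end{lem}

\begin{proof}
Lemma \ref{lem:trust} with $y\in(a,1-c)$ gives $\Gamma(1/2)\le\Gamma(c)=o(\eps)$. Fix $q<c_0<c_1<c_2<c$, and let $w$ be the window with levels $(c_0,c_1)$. All error terms in Lemma \ref{lem:dev} are now $o(\eps)$. By Lemma \ref{lem:acc}, $(\mu+\nu)[0,c]=O(\eps)$.

Put $\delta=K^{-1/4}$ and $V_y=[y-\delta/2,y+\delta/2]$. Let $S$ be the averaging operator $Su(y)=\delta^{-1}\int_{V_y}u$.

\textbf{Step 1: Smoothing does not lower payoffs.} We claim that for $y\in[1-c_1,c_1]$,
\begin{equation}\label{eq:cell}
\int_{V_y}h\,d\mu\le Sh(y)\,\mu(V_y)+\delta\,(\mu+\nu)(V_y).
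\end{equation}
Let $J_0=\inf_{V_y}J$. The left side equals $\int_{V_y}J\,dr$, which is at most $\delta J_0+\delta(\mu+\nu)(V_y)$. If $J_0\le0$, the claim follows because $Sh(y)\ge0$. Suppose $J_0>0$. The polynomial $h$ is nonnegative on $V_y$ and has finitely many zeros. By Lemma \ref{lem:acc}(b) and Cauchy--Schwarz,
\[
\mu(V_y)\ge J_0\int_{V_y}\frac{dr}{h(r)}\ge\frac{\delta J_0}{Sh(y)},
\]
which again gives \eqref{eq:cell}.

Multiply \eqref{eq:cell} by $w(y)/\delta$ and integrate over $y$:
\[
\int\Bigl[\frac1\delta\int_{V_r}w(y)\,\bigl(h(r)-Sh(y)\bigr)\,dy\Bigr]\mu(dr)\le\delta\,(\mu+\nu)[0,c].
\]
Replacing $w(y)$ by $w(r)$ changes the bracket by $O(\delta)$, and does not change it when $r>c$. Since $S$ preserves affine functions, $h-S^2h=\theta(A-S^2A)$ on the support of $w$. Hence
\begin{equation}\label{eq:smooth}
\int wA\,d\mu\le\int w\,S^2A\,d\mu+o(\eps).
\end{equation}

\textbf{Step 2: Payoffs in the window are at most $q$.} Let $\beta=1-c-a\in(0,1)$. On $[1-c,c]$, monotonicity and $h\ge0$ give $A^1\ge A\ge\beta$. State symmetry gives $A^{-1}(r)=1-A^1(1-r)\le1-\beta$. So on $[1-c_2,c_2]$ the functions
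\[
G^1=\frac{S^2A^1-\beta}{1-\beta},\qquad G^{-1}=\frac{S^2A^{-1}}{1-\beta}
\]
take values in $[0,1]$. They are $O(1/\delta)$-Lipschitz and satisfy $G^1(1-y)=1-G^{-1}(y)$.

Define $\sigma'$ as follows. If $k/K\in[1-c_2,c_2]$, endorse $C$ positive signals with probability $G^s(k/K)$, and $C$ negative signals otherwise. At other samples, follow $\sigma$. For large $K$ this is feasible and state-symmetric. Since $\delta\sqrt K\to\infty$, uniformly on the support of $w$,
\[
A_{\sigma'}=\frac{S^2A-\beta q}{1-\beta}+o(1).
\]
Lemma \ref{lem:dev}(b) gives $\int w\,(S^2A-\beta q)\,d\mu\le(1-\beta)\int wA\,d\mu+o(\eps)$. Together with \eqref{eq:smooth}, this implies
\begin{equation}\label{eq:atmostq}
\int w\,(A-q)\,d\mu\le o(\eps).
\end{equation}

\textbf{Step 3: Accounting.} Let $f(r)=\int_r^1w$ and $\varphi(r)=f(r)-w(r)(q-r)$. For $r>c_0$ we have $\varphi\ge0$. For $r\in[1-c_0,c_0]$ we have $f\ge c_0-r$, so $\varphi\ge c_0-q$. For $r<1-c_0$ we have $f\ge2c_0-1+w(r)(1-c_0-r)$, so
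\[
\varphi\ge2c_0-1-w(r)(q-1+c_0)\ge c_0-q.
\]
Also $f\le\mathbf 1_{[0,c]}$. By \eqref{eq:acc}, \eqref{eq:h} and \eqref{eq:atmostq},
\[
\nu[0,c]\ge\int\varphi\,d\mu-\theta\int w\,(A-q)\,d\mu\ge(c_0-q)\,\mu[0,c_0]-o(\eps).
\]
Lemma \ref{lem:dev}(a) gives $\mu[0,c_0]\ge(1-o(1))\eps$, so $\kappa=(c_0-q)/2$ works.
\end{proof}

\subsection{The Timing of Recovery}\label{app:timing}

In this subsection $a<1/2$, and infinitely many agents use an arbitrary state-symmetric strategy with drift $h$. All estimates are uniform in that strategy.

For a bounded pool, put $T=\lceil K^{9/4}\rceil$. For a large pool, the seeds count as $n_0$ periods in both running averages. We then start the numbering of periods at $n_0$, so that \eqref{eq:rec} holds with $e_t=0$, and put $T=n_0$. This shift is negligible relative to $n_j$ as $j\to\infty$. In both cases, for large $K$, we have $T\ge K^{9/4}$ and $|e_t|\le K/t^2$ for $t\ge T$.

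Given $\bar r\in[1/2,1-b-2K^{-1/2}]$, let $r^+=\bar r+K^{-1/2}$ and
\[
g(r)=h(r)+K(r-\bar r)_+^2+\Delta,
\]
where $\Delta\ge0$ is the smallest number that makes $g\ge0$ on $[0,1]$. Since $h>-1$, every zero of $g$ lies below $r^+$. If $g$ has no zero, then $\Delta=0$ and $h=g>0$ on $[0,\bar r]$.

Given $r_1\in[0,r^+]$ such that $g\ge K^{-3/4}$ on $[0,r_1]$, define
\[
\Psi(r)=\int_{r_1}^r\frac{du}{g(u)}.
\]
Then $-K^{3/4}\le\Psi(0)\le0$. Since $g$ is Lipschitz, $\Psi=\infty$ from the first zero of $g$ onward. The choice $r_1=0$ is always allowed for large $K$.

\begin{lem}\label{lem:clock}
Let $\gamma>0$ be bounded away from zero as $K$ grows.

\emph{(a)} Suppose $\gamma\le1$. Given any history with $r(T)\le r_1$, the following has probability $1-o(1)$: for each $y\le r^+$, we have $r(t)\le y$ whenever $T\le t<Te^{\Psi(y)-\gamma}$.

\emph{(b)} Fix $y<y'$. Suppose $y'\le\bar r$, $g$ has no zero, and $\gamma^2T\ge K^{15/4}$. For large $K$, $\P[r(t)\le y]\le\exp(-K^{3/2})$ whenever $t>Te^{\Psi(y')-\Psi(0)+\gamma}$.
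\end{lem}

\begin{proof}
\textbf{Step 1: The flow slows down gradually.} By \eqref{eq:der}, $g'$ is $L$-Lipschitz on $[a/4,1-b/2]$ for some $L$ with $K\le L=O(K)$. For $r\in[a/2,r^++K^{-1/2}]$ we have $g(r)\le6$. For small $u>0$, nonnegativity of $g$ gives $0\le g(r)-|g'(r)|u+Lu^2/2$. Taking $u=\sqrt{2g(r)/L}$, or letting $u\downarrow0$ if $g(r)=0$, yields the inequality of \citet{Gla}:
\begin{equation}\label{eq:gl}
|g'(r)|\le\sqrt{2Lg(r)}.
\end{equation}
So on this interval $\sqrt g$ is $O(\sqrt K)$-Lipschitz, and $(g^{-1/2})'\le O(\sqrt K)\,\Psi'$ wherever $\Psi$ is finite. Up to the point $\max\{r_1,a/2\}$ we have $g\ge K^{-3/4}$. Integrating from that point gives
\begin{equation}\label{eq:speed}
g(r)^{-1/2}=O(\sqrt K)\,(1+\Psi(r)_+)\qquad\text{if }r\le r^+\text{ and }\Psi(r)<\infty.
\end{equation}

\textbf{Step 2: The noise is small.} Let $U_t=\Psi(r(t))-\log(t/T)$ and $\ell_t=2+\log(t/T)$. Call $t\ge T$ \emph{regular} if $r(t)\le r^+$ and $U_t\le1$. If $t$ is regular, then at all points of $[0,1]$ within $1/t$ of $r(t)$,
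\begin{equation}\label{eq:psi}
\Psi'=O(K\ell_t^2),\qquad|\Psi''|=|g'|/g^2=O(K^2\ell_t^3).
\end{equation}
When $r(t)\le3a/4$, this holds because $g\ge a/5$ and $|g'|=O(K)$ at those points. Otherwise it follows from \eqref{eq:gl}, \eqref{eq:speed} and the Lipschitz bound on $\sqrt g$, because $K\ell_t/t=o(1)$ uniformly over $t\ge T$.

At regular $t$, Taylor's theorem and \eqref{eq:rec} give
\[
U_{t+1}-U_t=\frac1{t+1}\Bigl(\frac{h(r(t))}{g(r(t))}-1\Bigr)+\xi_{t+1}+O\Bigl(\frac{K^2\ell_t^3}{t^2}\Bigr),
\]
where
\[
\xi_{t+1}=\frac{Y_{t+1}-r(t)-h(r(t))}{(t+1)\,g(r(t))}.
\]
Set $\xi_{t+1}=0$ at other times. These are martingale differences of size $O(K\ell_t^2/t)$. The sum over $t\ge T$ of these bounds squared, and the sum of the remainders, are both $O(K^2/T)=o(1)$.

By Azuma--Hoeffding, given any history up to $T$, all partial sums of the $\xi$'s stay within $\gamma/4$ of zero, except with probability $2\exp(-\kappa\gamma^2T/K^2)$ for a constant $\kappa>0$. Call this the good event. On it, whenever $t',\dots,t-1$ are all regular, we have $U_t-U_{t'}\le\gamma$, because $h\le g$. If $h=g$ along this stretch, we also have $U_t-U_{t'}\ge-\gamma$.

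\textbf{Step 3: Part (a).} Here $U_T\le0$. On the good event, induction shows that $U_t\le\gamma\le1$ up to and including the first time that $r(t)>r^+$. So at the first $t\ge T$ with $r(t)>y$, we have $\Psi(y)\le\log(t/T)+\gamma$.

\textbf{Step 4: Part (b).} Suppose the good event holds and accuracy is at most $y'$ throughout $[T,t]$. We claim that $U_t\ge\Psi(0)-\gamma$. This is clear if $t$ is not regular, since then $U_t>1$. Otherwise, let $t'$ begin the maximal stretch of regular times ending at $t$. If $t'=T$, then $U_{t'}\ge\Psi(0)$. If $t'>T$, then $U_{t'-1}>1$, and \eqref{eq:psi} gives $U_{t'}\ge0\ge\Psi(0)$. Step 2 now proves the claim.

The claim implies $\Psi(y')\ge\log(t/T)+\Psi(0)-\gamma$, contrary to the assumption on $t$. So on the good event, accuracy exceeds $y'$ at some time in $[T,t]$.

If nevertheless $r(t)\le y$, consider the periods after the last such time. The drift is positive in those periods, and $\sum_{i\ge T}|e_i|=o(1)$. So the martingale part of \eqref{eq:rec} must fall by at least $(y'-y)/2$ over some interval after $T$. By Azuma--Hoeffding, this has probability at most $2e^{-\kappa'T}$ for a constant $\kappa'>0$. For large $K$, the two exceptional probabilities sum to at most $\exp(-K^{3/2})$.
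\end{proof}

\begin{lem}\label{lem:hold}
Suppose the pool is bounded and permits false starts, and the strategy is monotone. If $r_1\in[a/2,1-b]$ and $h(r_1)\le K^{-3/4}$, then
\[
\P[r(t)\le r_1\text{ for all }t\le T]\ge\exp(-O(K^{3/4})).
\]
\end{lem}

\begin{proof}
Let $T_0=\lceil K^{3/4}\rceil$. With probability $\exp(-O(K^{3/4}))$, all seeds and the first $T_0$ private signals are incorrect, so that $r(t)=0$ for $t\le T_0$. We condition on this event throughout.

Put $v_t=K^{-1/5}t^{-1/2}$ and $u_t=M(K^{-3/4}+\sqrt Kv_t)$ for a large constant $M$. Then $u_t=o(1)$ for $t\ge T_0$. Let $\mathbb Q$ be the law under which agent $t+1$'s signal is correct with probability $q-u_t$ for $T_0\le t<T$, with everything else unchanged. Its relative entropy with respect to $\P$ is
\[
\mathcal H\le\sum_{T_0\le t<T}\frac{u_t^2}{q(1-q)}=O\bigl(TK^{-3/2}+K^{3/5}\log K\bigr)=O(K^{3/4}).
\]

By monotonicity, the change lowers the conditional mean of $Y_{t+1}$ by at least $(1-\theta)u_t$. On the band $[r_1-v_t,r_1]$, we have $h\le K^{-3/4}+O(\sqrt Kv_t)$ by \eqref{eq:der}. Also $N/(t+1)\le\sqrt Kv_t$. So for a suitable $M$, whenever $r(t)$ is in the band, the increment $r(t+1)-r(t)$ has conditional $\mathbb Q$-mean at most $-\sqrt Kv_t/(t+1)$.

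If accuracy exceeds $r_1$ by time $T$, it must enter the band from below at some time $t'\in(T_0,T]$ and then leave through the top. Since $1/t'\le v_{t'}/2$, it enters with $r(t')\le r_1-v_{t'}/2$.

Fix $t'$ and put $\zeta=\sqrt K\,t'v_{t'}$. For $t\ge t'$ we have $\zeta\le\sqrt K(t+1)v_t$. While the process is in the band, Hoeffding's lemma bounds the conditional $\mathbb Q$-mean of $e^{\zeta(r(t+1)-r(t))}$ by
\[
\exp\Bigl(-\frac{\zeta\sqrt Kv_t}{t+1}+\frac{\zeta^2}{2(t+1)^2}\Bigr)\le1.
\]
So $e^{\zeta r(t)}$, started at $t'$ and stopped at $T$ or on leaving the band, is a supermartingale. An exit through the top therefore has probability at most $e^{-\zeta v_{t'}/2}=\exp(-K^{1/10}/2)$.

A union bound over $t'$ shows that the event $\mathcal E$ in the lemma has $\mathbb Q(\mathcal E)\ge1/2$ for large $K$. The data-processing inequality for relative entropy gives
\[
\mathcal H\ge D(\mathbb Q(\mathcal E)\|\P(\mathcal E))\ge\mathbb Q(\mathcal E)\log\frac1{\P(\mathcal E)}-\log2.
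\]
Hence $\P(\mathcal E)\ge e^{-2\mathcal H}/4$.
\end{proof}

\begin{lem}\label{lem:dich}
Suppose the seeds permit false starts, and fix $a<y<y'<1-b$. There is a constant $M$ such that, with $\rho=\exp(-MK^{3/4})$ and $K$ large, every monotone strategy satisfies one of the following.
\begin{enumerate}
\item[\emph{(A)}] With probability at least $\rho$, $r(t)\le1-b-K^{-1/2}$ for all $t$.
\item[\emph{(B)}] The drift is positive on $[0,1-b-2K^{-1/2}]$, and there is a finite $t^*\ge1$ such that
\[
\P[r(t)\le y'\text{ for all }t\le t^*]\ge\rho,\qquad\P[r(t)\le y]\le\exp(-K^{3/2})\ \text{ for all }t\ge t^*/\rho.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Take $\bar r=1-b-2K^{-1/2}$. Let $y^*=r^+$ if $g$ has a zero, and $y^*=y'$ otherwise.

First suppose the pool is bounded and $g>K^{-3/4}$ on $[0,y^*]$. Then $g$ has no zero. Take $r_1=0$, so that $\Psi(y')\le K^{3/4}$. Then (B) holds with $t^*=1$. Its first inequality follows from a false start and one incorrect signal. Its second follows from Lemma \ref{lem:clock}(b) with $\gamma=K^{3/4}$.

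In the remaining cases we choose $r_1\le y^*$ so that $r(t)\le r_1$ for all $t\le T$ with probability at least $\exp(-O(K^{3/4}))$. For a large pool, take $r_1=0$ and use a false start. For a bounded pool, let $r_1$ be the first point at which $g=K^{-3/4}$. Then $r_1\ge a/2$ and $h(r_1)\le K^{-3/4}$, so Lemma \ref{lem:hold} applies.

By Lemma \ref{lem:clock}(a) with $\gamma=1$, with probability at least $\exp(-O(K^{3/4}))$ we have $r(t)\le y^*$ for all $t<Te^{\Psi(y^*)-1}$. If $g$ has a zero, then $\Psi(y^*)=\infty$ and (A) holds. Otherwise take $t^*=Te^{\Psi(y')-2}$. Lemma \ref{lem:clock}(b) with $\gamma=K^{3/4}$ applies to every $t>t^*\exp(2+2K^{3/4})$, which gives (B).
\end{proof}

\subsection{Proofs of the Remaining Results}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Assume $m>0$ and fix $\eta>0$. We show that for large $K$ and then large $j$, the expected fraction of incorrect endorsements given a false start is at least $1-q-\eta$.

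Fix levels
\[
q<c<y<y'<\bar r<\min\{q+\theta\eta/2,\ 1-a\},
\]
and take $r_1=0$ and $\gamma=(\bar r-y')/3$. Suppose the claim fails for infinitely many $j$. For large such $j$, \eqref{eq:avg} shows that the final accuracy has conditional mean at least $q+5\theta\eta/6$ given a false start. So it exceeds $r^+$ with conditional probability at least $\theta\eta/3$.

In the numbering of Section \ref{app:timing}, the final date is $n_0+n_j$. Lemma \ref{lem:clock}(a), applied to $\sigma_j$, forces
\[
n_0+n_j\ge Te^{\Psi(r^+)-\gamma}.
\]
In particular $\Psi(r^+)$ is finite, so $g$ has no zero and $0<g=h_{\sigma_j}<1$ on $[0,\bar r]$. It follows that $\Psi(r^+)\ge\Psi(y')+3\gamma$. Since $T\ge K^4$, Lemma \ref{lem:clock}(b) gives the unconditional bound $\nu_j[0,y]\le\exp(-K^{3/2})$.

In the limit, $h\ge0$ on $[0,c]$ and $\nu[0,c]\le\exp(-K^{3/2})$. For large $K$ this contradicts Lemma \ref{lem:unfinished}. Hence $\eps\ge m(1-q-\eta)$.

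Finally, following the private signal guarantees $\eps\le1-q+o(1)$, which gives the limit when $m=1$.
\end{proof}

In the next two proofs we apply Lemma \ref{lem:dich} to the strategies $\sigma_j$. If (A) holds for infinitely many $j$, then $\mu[0,1-b-K^{-1/2}]\ge\rho$. By Lemma \ref{lem:acc}(a), this implies
\begin{equation}\label{eq:trap}
\eps\ge\rho K^{-1/2}=\exp(-O(K^{3/4})).
\end{equation}
For $\lb<\lambda<2\lb$ and large $K$, Theorem \ref{thm:main}(a) rules out \eqref{eq:trap}. In that regime, therefore, (B) holds for all large $j$.

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Given Theorem \ref{thm:main}(a), we need only lower bounds on $\eps$.

Suppose $\lambda\le\lb$, and let $k=\lfloor K/2\rfloor$. The function $P_k$ is unimodal, so on $[b,1-b]$ it is at least $\min\{P_k(b),P_k(1-b)\}$. Thus $p_+(k)$ and $p_-(k)$ are both at least $e^{-K(D(1/2\|b)+o(1))}$. Whatever agents do at this sample, $\eps\ge\frac12(1-q)\min\{p_+(k),p_-(k)\}$.

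Suppose $\lb<\lambda<2\lb$. Since (B) holds for large $j$, we have $h\ge0$ on $[0,1/2]$. Lemma \ref{lem:trust} gives $\eps\ge e^{-KD(y\|b)}$ for each fixed $y\in(a,1/2)$ and large $K$. Let $y\downarrow a$.

Suppose $\lambda>2\lb$, and fix $q<c<y<y'<1-a$. By \eqref{eq:trap}, we may assume that (B) holds for all large $j$, with times $t_j^*$. Then $h\ge0$ on $[0,c]$, and Lemma \ref{lem:unfinished} gives $\nu[0,c]>\exp(-K^{3/2})$. So $\nu_j[0,y]>\exp(-K^{3/2})$ for large $j$. The second inequality in (B) forces $t^*_j>\rho n_j$. The first then gives $\mu[0,y']\ge\rho^2$. By Lemma \ref{lem:acc}(a), $\eps\ge(1-b-y')\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Part (a) is contained in (B). It implies that $h\ge0$ on $[0,1-b-2K^{-1/2}]$. Since $h$ is a nonzero polynomial, all its misleading zeros are touchpoints.

Let $y=a+\eta/2$. Fix $u\in(a,a+\eta/4)$ with $D(u\|b)<I+\eta^2/16$. By Lemma \ref{lem:trust},
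\[
Ke^{-KD(u\|b)}\le\int_{Z^c}F_r(u)\,d\mu\le\mu[0,y)+K\eps\,e^{-K\eta^2/8}.
\]
By Theorem \ref{thm:main}(a), the last term is at most half the left side for large $K$. Hence
\begin{equation}\label{eq:mass}
\mu[0,y)\ge e^{-K(I+\eta/2)}.
\end{equation}

Suppose $h\ge h_0>0$ on $[0,y]$. Lemma \ref{lem:acc}(b) then gives $h_0\,\mu[0,v]\le\int_0^v\mu[0,r]\,dr$ for all $v\le y$. Gronwall's inequality gives $\mu[0,y]=0$, contradicting \eqref{eq:mass}. So $h$ has a zero in $[0,y]$. It lies in $[a,y]$ because $h(r)\ge a-r$. This proves (b).

For the first claim in (c), use (B) with levels $y$ and $y'=a+\eta$. Its second inequality gives
\[
\mu[0,y)\le\liminf_j\frac{t_j^*}{\rho n_j}+\exp(-K^{3/2}).
\]
With \eqref{eq:mass}, this implies $\liminf_jt^*_j/n_j>e^{-K(I+\eta)}$ for large $K$. The first inequality in (B) gives the claim.

For the second claim, use (B) with levels $1-b-\eta$ and $1-b-\eta/2$, and let $t_j^*$ now denote the corresponding times. The first inequality in (B) and Lemma \ref{lem:acc}(a) give
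\[
\rho\,\limsup_j\min\{1,t^*_j/n_j\}\le\mu[0,1-b-\eta/2]\le2\eps/\eta.
\]
By Theorem \ref{thm:main}(a), $\limsup_jt^*_j/(\rho n_j)<e^{-K(I-\eta)}$ for large $K$. The second inequality in (B) gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:known}]
Fix $b<p<\min\{a,1/2\}$. Let $G$ equal zero on $[0,p]$, equal one on $[1-p,1]$, and be linear in between. Let $\sigma'$ endorse as many positive signals as possible with probability $G(k/K)$, and as many negative signals as possible otherwise. This strategy is state-symmetric.

The piecewise linear function $a+\theta G(r)-r$ takes the values $a$, $a-p$, $p-b$ and $0$ at the points $0$, $p$, $1-p$ and $1-b$. The first three values are positive. So the function is at least $2\kappa(1-b-r)$ on $[0,1-b]$, for some constant $\kappa\in(0,1)$.

Fix $y'\in(1-p,1-b)$. For $a\le r\le y'$, we have $A_{\sigma'}(r)-G(r)=o(1)$ uniformly. For $y'\le r\le1-b$, \eqref{eq:tail} gives
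\[
G(r)-A_{\sigma'}(r)\le F_r(1-p)\le o(1)(1-b-r)+O(\Gamma(1-p)),
\]
because $\mathbf 1\{r\notin Z\}\le K(1-b-r)$. So for large $K$,
\[
h_{\sigma'}(r)\ge\kappa(1-b-r)-\delta_K\quad\text{on }[a,1-b],\qquad\text{where }\delta_K=O(e^{-KD(p\|b)}).
\]

Now fix such a $K$ and let $d_t=1-b-\E r(t)$. By \eqref{eq:avg}, the distance from $r(t)$ to $[a,1-b]$ tends to zero in probability, uniformly over strategy profiles. Agent $t+1$ knows her position and could play $\sigma'$, so $\E[Y_{t+1}-r(t)]\ge\E h_{\sigma'}(r(t))$. By \eqref{eq:rec},
\[
d_{t+1}\le d_t-\frac{\kappa d_t-\delta_K-\iota_t}{t+1},
\]
where $\iota_t\to0$ does not depend on $n$ or on the equilibrium. Since $\sum_t1/(t+1)$ diverges, $\limsup_nd_n\le\delta_K/\kappa$.

By \eqref{eq:avg}, the expected fraction of incorrect endorsements differs from $d_n/\theta$ by at most $N/(\theta n)$. Its limit superior is therefore $O(e^{-KD(p\|b)})$. Taking $p$ arbitrarily close to $\min\{a,1/2\}$ completes the proof.
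\end{proof}

\end{document}
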